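# Nonlinear equations and inequalities with expensive functions: evaluation bounds from the singular values of the equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic derivative-free trust-region method for systems of nonlinear equations and inequalities in $n$ unknowns that involve an expensive function. We assume exact function values and a Lipschitz continuous Jacobian. The gradient of the squared violation then tends to zero along the iterates. For small $\varepsilon$ it falls below $\varepsilon$ after $O(d\log^2(2n/d)\,\varepsilon^{-2}+n\log(d/\varepsilon))$ evaluations, with constants depending on the Lipschitz constant and the initial data. Here $d\le n$ is the supremum of $\max\{1,i/\sqrt{1+\sigma_i^2}\}$ over $i$ and the initial level set, where $\sigma_1\le\dots\le\sigma_n$ are the scaled singular values of the Jacobian of the equations. The number of inequalities is arbitrary. Conversely, to any homogeneous linear equations whose kernel has dimension at least a constant times $\varepsilon^{-2}\log n$, one can add inequalities so that every deterministic method needs $\Omega(d\varepsilon^{-2}+n)$ evaluations in the worst case.

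**Keywords:** feasibility problem, inequality, derivative-free, trust-region, evaluation complexity, lower bound

## 1 Introduction

We look for a point $x\in\mathbb R^n$ with

$$c_{\mathcal E}(x,u(x))=0,\qquad c_{\mathcal I}(x,u(x))\le0. \tag{ES}$$

The functions $c_{\mathcal E}$ and $c_{\mathcal I}$ have $p$ and $q$ components and are cheap. The function $u:\mathbb R^n\to\mathbb R^m$ is expensive, and only its values are available. We count evaluations of $u$ and regard all other computations as exact and free. Let $C(x)=(C_{\mathcal E}(x),C_{\mathcal I}(x))$ collect the left-hand sides of (ES), and let $J$ be its Jacobian, with row blocks $J_{\mathcal E}$ and $J_{\mathcal I}$. As usual, we minimize

$$f(x)=\tfrac12\|\vartheta(x)\|^2,\qquad \vartheta(x)=\big(C_{\mathcal E}(x),[C_{\mathcal I}(x)]_+\big). \tag{1}$$

All norms without a subscript are Euclidean or spectral.

Kaiser and Thekale [11] adapted the filter method FILTRANE [10] to (ES). Their main theorem says that all limit points are first-order critical for $f$, and that the violation tends to zero if the filter is enlarged infinitely often. It assumes bounded iterates, bounded Lipschitz derivatives, valid models on request and a bound on the unrestricted steps, and it gives no rate. Rates have since been proved for derivative-free least squares [3] and for convex composite problems. For the latter, the bound $O(n^2\varepsilon^{-2})$ of [8] was reduced to $O(n\varepsilon^{-2})$ by Davar and Grapiglia [6], in a composite criticality measure. Finite-difference and random subspace methods attain $O(n\varepsilon^{-2})$ for smooth objectives [4, 5]. Without further structure this order is optimal in high dimension [13, 15]. Better bounds are known when the curvature has small trace, see [13] and its references. Equations with large singular values lead to the opposite situation.

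Our aim is to strengthen the criticality statement of [11] to an evaluation bound in which large singular values reduce the factor $n$, whatever inequalities are present. Let $J$ be $L$-Lipschitz. Fix $\rho>0$ with $\rho\ge\|\vartheta(x_0)\|$, let $\lambda_0>0$ be an arbitrary initial guess for $L\rho$, and put $\Lambda=\max\{\lambda_0,L\rho\}$. Let $\sigma_1(x)^2\le\dots\le\sigma_n(x)^2$ be the eigenvalues of $J_{\mathcal E}(x)^\top J_{\mathcal E}(x)$. Define

$$d=\max\Big\{1,\ \sup_{f(x)\le f(x_0)}\ \max_{1\le i\le n}\frac{i}{\sqrt{1+\sigma_i(x)^2/\Lambda}}\Big\},\qquad T=\frac{\Lambda\rho^2}{\varepsilon^2}. \tag{2}$$

Theorem 1 shows that, for small $\varepsilon$, the cost of reaching $\|\nabla f\|\le\varepsilon$ has leading term $O(d\log^2(2n/d)\,T)$. This is always $O(nT)$, and it is much smaller when the singular values grow. The method needs neither $L$ nor $d$. Theorem 2 gives the lower bound $\Omega(dT+n)$ for deterministic methods, for every prescribed spectrum with at least a constant times $T\log n$ zeros. We know of no earlier upper or lower bound of this kind for systems with inequalities. Our method has no filter, and we make no claim about the complexity of the algorithm in [11].

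Section 2 describes the method. Section 3 analyzes it, using a property of the models that is proved in Section 4. Section 5 contains the lower bound, and Section 6 concludes.

## 2 A trust-region algorithm with partial model updates

### 2.1 The setting

Let $\varphi(c)=\frac12\|c_{\mathcal E}\|^2+\frac12\|[c_{\mathcal I}]_+\|^2$ for $c\in\mathbb R^{p+q}$. This function is convex, its gradient is 1-Lipschitz, and $\|\nabla\varphi\|^2=2\varphi$. We have $f=\varphi\circ C$, $\vartheta=\nabla\varphi\circ C$, $\nabla f=J^\top\vartheta$ and

$$\varphi(c+r)\le\varphi(c)+\|r\|+\tfrac12\|r\|^2\qquad\text{if }\varphi(c)\le\tfrac12. \tag{3}$$

For $\lambda>0$, the *scaled system* is $z\mapsto C(\rho z/\sqrt\lambda)/\rho$. Scaling divides $\vartheta$ by $\rho$, $J$ by $\sqrt\lambda$ and $\nabla f$ by $\rho\sqrt\lambda$. The Lipschitz constant of the Jacobian becomes $L\rho/\lambda$. In everything that concerns the inner iteration, $C$, $J$, $\vartheta$ and $f$ refer to the scaled system.

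For a matrix $B\in\mathbb R^{(p+q)\times n}$, let $\omega_1(B)\le\dots\le\omega_n(B)$ be the square roots of the eigenvalues of $I+B_{\mathcal E}^\top B_{\mathcal E}$, and set

$$\|s\|_B=\sqrt{\|s\|^2+\|B_{\mathcal E}s\|^2},\qquad d(B)=\max_i\frac{i}{\omega_i(B)}.$$

If $\|(A-B)s\|\le\eta\|s\|_B$ for all $s$, then the triangle inequality and the Courant–Fischer theorem give

$$(1-\eta)\|s\|_B\le\|s\|_A\le(1+\eta)\|s\|_B,\qquad d(B)\le(1+\eta)\,d(A). \tag{4}$$

We model $C(z+s)$ by $C(z)+Bs$ in the ellipsoid $\|s\|_B\le\delta$. We call $B$ *valid* at $z$ if

$$\|(J(z)-B)s\|\le\frac{\delta}{10}\,\|s\|_B\qquad\text{for all }s. \tag{5}$$

The validity condition in [11] asks for an error $O(\delta)$ in all directions. Condition (5) tolerates larger errors in directions along which the equations change quickly.

Let $q_1,\dots,q_j$ be orthonormal, and let $P$ be the orthogonal projector onto their span. The *difference Jacobian* on this span, with step $h$, costs $j$ evaluations and satisfies

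$$G=\sum_{i=1}^j\frac{C(z+hq_i)-C(z)}{h}\,q_i^\top,\qquad \|G-J(z)P\|\le\frac{\sqrt n\,h}{2}\cdot\frac{L\rho}{\lambda}. \tag{6}$$

The bound follows from Taylor's formula and the Frobenius norm. We call $G$ *full* if $P=I$.

### 2.2 On the trial point and the model update

At an iterate $z_t$ with model $B_t$, the trial step solves the cheap convex problem

$$\min_s\ \varphi(C(z_t)+B_ts)\quad\text{subject to}\quad\|s\|_{B_t}\le\delta. \tag{7}$$

After a step, only part of the model is renewed. Up to a logarithmic factor, a direction belonging to $\omega_i$ is renewed once in $\omega_i$ steps. To organize this, let $2^{\nu(t)}$ denote the largest power of two dividing $t$.

The update is a block version of Broyden's [1]. Reusing derivative information is a familiar way to save evaluations, see for example [7]. Giving more attention to a few slow modes recalls the recursive projection method [14], and the schedule resembles multirate integration [9].

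When (7) predicts little decrease, we finish with Levenberg–Marquardt corrections for a fixed matrix $A$. They use the map

$$S_A(c)=\operatorname*{argmin}_s\ \varphi(c+As)+\tfrac12\|s\|^2. \tag{8}$$

### 2.3 The algorithm

**Algorithm 1** (Inner iteration, for a scaled system)

**Step 0 (Initialization).** The input consists of $z_0$ with $\|\vartheta(z_0)\|\le1$, a radius $\delta\in(0,1]$, a difference step $0<h\le\delta/\sqrt n$ and a guess $D\in[1,2n]$. Let $N\in\{1,2,4,\dots\}$ be minimal with $N\ge n/D$, and put $K=1+\log_2N$. Let $B_0$ be a full difference Jacobian at $z_0$, and set $t=0$.

**Step 1 (Dimension test).** If $d(B_t)>D$, compute a full difference Jacobian $A$ at $z_t$ and stop. The outcome is DIMENSION if $d(A)>D/2$, and CURVATURE otherwise.

**Step 2 (Trial point).** Let $s$ solve (7). If $f(z_t)-\varphi(C(z_t)+B_ts)<\delta^2$, go to Step 5.

**Step 3 (Acceptance).** If $f(z_t+s)>f(z_t)-\delta^2/2$, stop with CURVATURE. Otherwise set $z_{t+1}=z_t+s$ and increase $t$ by one.

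**Step 4 (Model update).** If $N$ divides $t$, set $P_t=I$. Otherwise let $P_t$ be the spectral projector of $I+B_{t-1,\mathcal E}^\top B_{t-1,\mathcal E}$ belonging to the values $\omega_i(B_{t-1})\le K2^{\nu(t)}$. Compute a difference Jacobian $G_t$ at $z_t$ on the range of $P_t$. Set $B_t=B_{t-1}(I-P_t)+G_t$ and go to Step 1.

**Step 5 (Final correction).** Compute a full difference Jacobian $A$ at $z_t$, and put $j_*=1+\lceil\log_2(1+\|A\|)\rceil$. Starting from $s_0=0$, set

$$s_{j+1}=S_A\big(C(z_t+s_j)-As_j\big),\qquad 0\le j<j_*.$$

Compute a full difference Jacobian $A'$ at $y=z_t+s_{j_*}$. Stop with SUCCESS and the point $y$ if

$$\|y-z_t\|\le4\delta,\qquad\|\vartheta(y)\|\le3,\qquad\|A'^\top\vartheta(y)\|\le6\delta. \tag{9}$$

Otherwise stop with CURVATURE.

**Algorithm 2** (Outer iteration)

**Step 0 (Initialization).** Set $z=x_0$, $\lambda=\lambda_0$, $D=1$ and $k=1$. Write $\varepsilon_k=2^{-k}\rho\sqrt{\lambda_0}$.

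**Step 1 (Inner iteration).** Run Algorithm 1 from $z$ on the system scaled with $\lambda$, using $\delta=\varepsilon_k/(\rho\sqrt\lambda)$, $h=2^{-k}\delta/\sqrt n$ and $D$. Replace $z$ by its last iterate $z_t$. Points are converted between original and scaled variables as needed.

**Step 2 (Parameter update).**

- After CURVATURE, double $\lambda$.
- After DIMENSION, double $D$.
- After SUCCESS, set $x_k=y$, and replace $z$ by $y$ if $f(y)<f(z)$. Replace $D$ by $\max\{1,D/2\}$ and increase $k$ by one.

Go to Step 1.

The value $f(z)$ never increases. Since $d(B)\le n$ for all $B$, the guess $D$ is doubled only when $D<n$. Hence the input of Algorithm 1 is always admissible.

## 3 Convergence analysis

We need one assumption, which is a part of Assumption 4 in [11].

**Assumption 1.** *The map $C$ is differentiable, and $J$ is $L$-Lipschitz on $\mathbb R^n$.*

From now on, constants in $O(\cdot)$ are absolute. We call a run of Algorithm 1 *well scaled* if $\lambda\ge100L\rho$. In such a run, $J$ is $\frac1{100}$-Lipschitz and the error in (6) is at most $\delta/200$. The following fact is proved in Section 4.

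**Proposition 1.** *Under Assumption 1, in a well scaled run, $B_t$ is valid at $z_t$ for every $t$.*

We first bound the cost of a run, whether it is well scaled or not. Put

$$\Psi(D)=D\big(4+\log_2(n/D)\big)^2.$$

This function increases on $[1,2n]$, and $\Psi(2D)\ge\frac98\Psi(D)$ for $D\le n$.

**Lemma 1.** *Algorithm 1 accepts at most $2f(z_0)/\delta^2\le\delta^{-2}$ steps. It uses at most $\Psi(D)\delta^{-2}+3n+j_*+2$ evaluations, where $j_*=0$ if Step 5 is not reached.*

**Proof.** The first claim follows from Step 3. Let $t$ be the number of accepted steps.

Before update $r$, Step 1 has checked that $d(B_{r-1})\le D$. Thus $\operatorname{rank}P_r\le DK2^{\nu(r)}$ unless $N$ divides $r$. At most $t/2^j$ indices $r\le t$ have $\nu(r)=j$. The updates and the accepted trial points therefore cost at most

$$t\,(DK\log_2N+n/N+1)\le tD(K^2+2)\le t\,\Psi(D),$$

where we used $K\le2+\log_2(n/D)$. The remaining evaluations are for the starting point, one rejected trial point, three full difference Jacobians and the corrections. □

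The next lemma does not involve the size of $A_{\mathcal I}$. This is why inequalities with large gradients can be admitted.

**Lemma 2.** *For all $A$, $c$ and $c'$, we have $\|S_A(c)-S_A(c')\|\le\|c-c'\|$. Moreover, $s=S_A(c)$ satisfies*

$$A^\top\nabla\varphi(c+As)=-s,\qquad \varphi(c)-\varphi(c+As)\ge\tfrac12\|s\|_A^2.$$

**Proof.** The identity is the optimality condition of (8). The inequality holds because the objective in (8) is 1-strongly convex with respect to $\|\cdot\|_A$.

Let $s'=S_A(c')$ and $g=\nabla\varphi(c+As)-\nabla\varphi(c'+As')$. Cocoercivity of $\nabla\varphi$ and the identity give

$$\|g\|^2\le g^\top\big(c-c'+A(s-s')\big)=g^\top(c-c')-\|s-s'\|^2.$$

Hence $\|s-s'\|^2\le\|g\|\|c-c'\|-\|g\|^2\le\|c-c'\|^2$. □

**Lemma 3.** *Under Assumption 1, a well scaled run never ends with CURVATURE. If it ends with SUCCESS, then $\|\nabla f(y)\|\le6\delta$.*

**Proof.** Write $z=z_t$ and $B=B_t$. By Proposition 1, a full difference Jacobian $A$ at $z$ satisfies

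$$\|(A-B)s\|\le0.11\,\delta\|s\|_B\qquad\text{for all }s. \tag{10}$$

If the run stops in Step 1, then (4) gives $d(A)\ge d(B)/1.11>D/2$, so the outcome is DIMENSION.

In Step 3, validity and Taylor's formula give $\|C(z+s)-C(z)-Bs\|\le0.11\delta^2$. By (3), $f(z+s)\le f(z)-\delta^2+0.12\delta^2$, so the step is accepted.

Now let Step 5 be reached. We claim that $\|s_1\|_A\le3\delta$. Otherwise (4) and (10) show that $\alpha=\delta/\|s_1\|_B<1$. Convexity and Lemma 2 then give

$$f(z)-\varphi(C(z)+\alpha As_1)\ge\frac\alpha2\|s_1\|_A^2\ge\frac\delta2\cdot0.89\cdot3\delta>1.3\,\delta^2.$$

By (3) and (10), replacing $A$ by $B$ on the left loses at most $0.12\delta^2$. Since $\alpha s_1$ is feasible in (7), this contradicts the test in Step 2.

On the ball $\|s\|\le4\delta$ we have $\|J(z+s)-A\|\le\delta/20$. So $c(s)=C(z+s)-As$ is $\frac1{20}$-Lipschitz there. Lemma 2 and induction yield

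$$\|s_{j+1}-s_j\|\le3\delta\,20^{-j},\qquad\|s_j\|\le4\delta.$$

Put $\hat\vartheta=\nabla\varphi(c(s_{j_*-1})+As_{j_*})$. By Lemma 2,

$$A^\top\hat\vartheta=-s_{j_*},\qquad\|\hat\vartheta\|\le\|\nabla\varphi(c(s_{j_*-1}))\|\le1.2.$$

Since $\vartheta(y)=\nabla\varphi(c(s_{j_*})+As_{j_*})$, we also have

$$\|\vartheta(y)-\hat\vartheta\|\le3\delta\,20^{-j_*}\le\frac{\delta}{1+\|A\|}.$$

Thus $\|\vartheta(y)\|\le3$ and $\|A^\top\vartheta(y)\|\le5\delta$. Both $J(y)$ and $A'$ lie within $\delta/10$ of $A$. This proves (9) and the bound on $\nabla f(y)$. □

We can now prove the main convergence result.

**Theorem 1.** *Let Assumption 1 hold. Define $d$ and $T$ by (2), and put $\bar n=n+\log_2(2+\|J(x_0)\|/\sqrt{\lambda_0})$.*

*(a) Algorithm 2 generates an infinite sequence $\{x_k\}$ with $\nabla f(x_k)\to0$. In particular, all limit points are first-order critical.*

*(b) For $0<\varepsilon\le\rho\lambda_0^{3/2}/\Lambda$, it produces an iterate with $\|\nabla f(x_k)\|\le\varepsilon$ after*

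$$O\Big(d\log^2\Big(\frac{2n}d\Big)\,T+\bar n\log(2dT)\Big)$$

*evaluations of $u$.*

*(c) If $\Lambda$ and $d$ are known and $T\ge1$, one run of Algorithm 1 finds a point with $\|\nabla f\|\le\varepsilon$ using $O(d\log^2(2n/d)\,T+\bar n)$ evaluations.*

**Proof.** Let $R=\Lambda/\lambda_0$. By Lemma 3, $\lambda\le200\Lambda$ throughout. Since also $D<2n$, each outer iteration ends after finitely many runs.

In outer iteration $k$ we have $\delta\le2^{-k}$, and the error in (6) is at most $R2^{-k}\delta/2$. If $2^k\ge R$, then (9) bounds the scaled gradient at $y$ by $8\delta$. In the original variables,

$$\|\nabla f(x_k)\|\le8\varepsilon_k\qquad\text{whenever }2^k\ge R. \tag{11}$$

This proves (a).

Next we bound $D$. Every inner iterate lies in the initial level set, so its scaled Jacobian satisfies $d(J)\le\sqrt{200}\,d$. By (4), the matrix $A$ of Step 1 satisfies $d(A)\le15d(1+R4^{-k})$. Directly after a doubling we have $D<4d(A)$. Because $D$ is halved after each success, unless it equals one, induction gives

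$$D\le60d\,(1+R2^{-k})\qquad\text{during outer iteration }k.$$

For (b), let $k$ be minimal with $8\varepsilon_k\le\varepsilon$. Then $2^k\ge R$ and $R4^k=O(T)$, and the last run has $D\le120d$.

The quantity $\Psi(D)\delta^{-2}$ grows by a factor of at least $9/8$ from each run to the next, for each of the three outcomes. Its sum over all runs is therefore at most nine times its last value. This is $O(\Psi(d)T)=O(d\log^2(2n/d)\,T)$.

There are $k$ successes, at most $\log_2(200R)$ doublings of $\lambda$, and at most $k+\log_2(120d)$ doublings of $D$. So the number of runs is $O(\log(2dT))$.

It remains to bound $j_*$. In the original variables, one run moves $z$ by at most

$$(\delta^{-1}+4\delta)\rho/\sqrt\lambda\le5\cdot2^k\rho/\sqrt{\lambda_0}.$$

Hence $\|A\|\le\|J(x_0)\|/\sqrt{\lambda_0}+O(T\log(2dT))$ in Step 5, and $n+j_*=O(\bar n+\log(2dT))$. Since $\log^2(2dT)=O(dT)$, Lemma 1 gives (b).

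For (c), take $\lambda=100\Lambda$, $\delta=\varepsilon/(6\rho\sqrt\lambda)$, $h=\delta/\sqrt n$ and $D=\min\{n,11d\}$. Proposition 1 and (4) give $d(B_t)\le1.1\,d(J(z_t))\le11d$, so the run does not stop in Step 1. By Lemma 3 it returns the required point. Its path has scaled length at most $1/\delta$, so $j_*=O(\bar n+\log(2T))$. Lemma 1 gives the cost. □

If infeasible critical points are excluded in a uniform way, the method solves (ES).

**Corollary 1.** *Let Assumption 1 hold. Suppose that, for some $\kappa_{\rm eb}>0$, we have $\|\nabla f(x)\|\ge\kappa_{\rm eb}\|\vartheta(x)\|$ whenever $\|\vartheta(x)\|\le3\rho$. Then $\{x_k\}$ converges R-linearly to a solution of (ES).*

**Proof.** For large $k$, (9) and (11) give $\|\vartheta(x_k)\|\le8\varepsilon_k/\kappa_{\rm eb}$. From then on $f(z)\le f(x_k)$. By Lemma 1, each run in outer iteration $k+1$ accepts $O(\Lambda/\kappa_{\rm eb}^2)$ steps. In the original variables, each step and the successful correction have length at most $4\varepsilon_{k+1}/\lambda_0$. The number of runs per outer iteration is bounded. Hence $\|x_{k+1}-x_k\|$ is at most a fixed multiple of $2^{-k}$, and the limit has zero violation. □

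## 4 Keeping the model valid

The matrix $B_t$ combines differences taken at many points, on subspaces that move with the iteration. To bound its error on a vector, we follow that vector backwards through the projections. The main point is that each projection increases the relevant norm only by a factor $1+O(\delta^2)$, while there are at most $\delta^{-2}$ steps.

**Proof of Proposition 1.** Put

$$E_r=J(z_r)-B_r,\qquad\Delta_r=J(z_r)-J(z_{r-1}),\qquad F_r=J(z_r)P_r-G_r,$$

with $P_0=I$ and $G_0=B_0$. Then $\|\Delta_r\|\le\delta/100$, $\|F_r\|\le\delta/200$ and $F_r=F_rP_r$. Step 4 gives

$$E_r=(E_{r-1}+\Delta_r)(I-P_r)+F_r,\qquad B_r-B_{r-1}=(E_{r-1}+\Delta_r-F_r)P_r. \tag{12}$$

If $N$ divides $t$, then $E_t=F_t$ and $B_t$ is valid. Otherwise let $t_0<t$ be the last multiple of $N$, and assume by induction that all earlier models are valid.

Fix $v\in\mathbb R^n$. Define $w_{t+1}=v$ and $w_r=(I-P_r)w_{r+1}$ for $t_0<r\le t$. By (12),

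$$E_rw_{r+1}=E_{r-1}w_r+\Delta_rw_r+F_rw_{r+1}.$$

Summing over $r$ and using $E_{t_0}=F_{t_0}$, we get

$$\|E_tv\|\le\frac\delta{100}\Big(\|v\|+2\sum_{r=t_0+1}^t\|w_r\|\Big). \tag{13}$$

Fix $r$, and write $a=\|w_r\|_{B_{r-1}}$ and $b=\|P_rw_{r+1}\|_{B_{r-1}}$. Since $P_r$ is a spectral projector for this norm, $\|w_{r+1}\|_{B_{r-1}}^2=a^2+b^2$. The second identity in (12) and the validity of $B_{r-1}$ give $\|(B_r-B_{r-1})w_{r+1}\|\le\delta b/8$. By the triangle and Cauchy–Schwarz inequalities,

$$\|w_{r+1}\|_{B_r}\ge\sqrt{a^2+b^2}-\frac{\delta b}8\ge\sqrt{1-\frac{\delta^2}{64}}\ \|w_r\|_{B_{r-1}}.$$

Lemma 1 gives $t\le\delta^{-2}$, so $(1-\delta^2/64)^t\ge63/64$. Therefore

$$\|w_r\|_{B_{r-1}}\le1.01\,\|v\|_{B_t}\qquad(t_0<r\le t). \tag{14}$$

Among the integers $r,\dots,t$ there is an $r'$ with $2^{\nu(r')}>(t-r+1)/2$. The vector $w_{r'}$ lies in the spectral subspace on which $\omega_i(B_{r'-1})>K2^{\nu(r')}$. Orthogonal projections do not increase the Euclidean norm. So (14) yields

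$$\|w_r\|\le\|w_{r'}\|\le\frac{\|w_{r'}\|_{B_{r'-1}}}{K2^{\nu(r')}}\le\frac{2.02\,\|v\|_{B_t}}{K(t-r+1)}.$$

Finally, $t-t_0<N$ and $\sum_{j=1}^{N-1}1/j\le K$. Inserting these bounds into (13) gives $\|E_tv\|\le0.0504\,\delta\|v\|_{B_t}$, which implies (5). □

## 5 A lower bound

We now show that $d$ is the right parameter, up to logarithms, for each spectrum with sufficiently many zeros. By scaling we may take $L=\rho=\Lambda=1$ and $x_0=0$. Apart from $C$, $J$, $\vartheta$, $f$ and $u$, the notation of the construction is local to this section.

**Theorem 2.** *There are absolute constants $\kappa_{\rm ker},\kappa_{\rm low}>0$ with the following property. Let $n\ge2$ and $0<\varepsilon<1$. Let $\Sigma$ be a matrix with $n$ columns whose kernel has dimension $n_0\ge\kappa_{\rm ker}\varepsilon^{-2}\ln n$. Let $\sigma_1^2\le\dots\le\sigma_n^2$ be the eigenvalues of $\Sigma^\top\Sigma$, and put $d=\max_i i/\sqrt{1+\sigma_i^2}$.*

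*Consider the systems (ES) with equations $\Sigma x=0$, at most $4n+1$ inequalities, known affine cheap functions, a scalar $u\in C^\infty$, a 1-Lipschitz Jacobian and $\|\vartheta(0)\|\le1$. A deterministic algorithm that returns a point with $\|\nabla f\|\le\varepsilon$ for all of them uses at least $\kappa_{\rm low}(d\varepsilon^{-2}+n)$ evaluations on one of them.*

The proof uses a chain of stages as in [2], and hidden cones similar to those in [12]. Fixing the hidden data after each block of queries follows [13], and a separate group of variables that makes each stage costly appears in [15]. The new element is a set of linear inequalities that converts a hidden vector in the stiff variables into the information needed to pass a stage.

### 5.1 Set-up of the hard problems

Let $r$ be even. The Gilbert–Varshamov argument gives at least $e^{r/16}$ binary words of length $r/2$ with pairwise relative distance at least $1/4$. Replace each bit by $(1,0)$ or $(0,1)$ and normalize. We obtain a set $\mathcal V\subset\{0,\sqrt{2/r}\}^r$ of at least $e^{r/16}$ unit vectors with pairwise inner products at most $3/4$. For distinct $v\in\mathcal V$, the closed balls of radius $1/3$ around $v$ are disjoint. So are the cones $\{y:v^\top y>0.95\|y\|\}$, because $\|v+v'\|<1.9$.

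The variables are $y_1,\dots,y_M,\xi\in\mathbb R^r$ and $z\in\mathbb R^{rb}$. Split the coordinates of $z$ into $r$ groups of size $b$, and let $j(i)$ be the group of coordinate $i$. For a parameter $\sigma\ge1$, write $\zeta=\sigma z$.

The hidden data are distinct $v_1,\dots,v_M\in\mathcal V$ and mutually orthogonal $e_1,\dots,e_M\in\mathbb R^{rb}$. We require that there are vectors $\bar e_k$ with

$$\|e_k\|\le3,\qquad\|e_k-\bar e_k\|\le\tfrac1{20},\qquad|\bar e_{k,i}|=3v_{k,j(i)}/\sqrt b. \tag{15}$$

Fix a nondecreasing $\chi\in C^\infty(\mathbb R)$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Define a long and a short ramp by

$$\ell(a)=\int_0^a\chi(t)\chi(2\sigma+1-t)\,dt,\qquad\ell_0(a)=\int_{-2}^a\chi(t+2)\chi(2-t)\,dt.$$

They have slope one on $[1,2\sigma]$ and on $[-1,1]$, respectively, and $0\le\ell\le2\sigma+1$, $0\le\ell_0\le4$. For $1\le k\le M$ put

$$\gamma_k=\sqrt{1+\|y_k\|^2},\qquad a_k=v_k^\top y_k-0.95\,\gamma_k,\qquad g_k=\chi(a_k/\sigma-1),$$

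$$\pi_k=\chi(2-18\|\xi-v_k\|^2),\qquad\beta_k=\sigma^2\sin(e_k^\top z/\sigma).$$

Set $g_0=1$ and $g_{M+1}=\beta_{M+1}=0$. The expensive function is

$$u=\sum_{k=1}^M\Big[\alpha\gamma_k-\ell(a_k)-100\alpha(\pi_k+g_{k+1})\,\ell_0(a_k)-(g_{k-1}-g_k)\beta_k\Big]. \tag{16}$$

The $\pi_k$ have disjoint supports. We can therefore fix an absolute constant $0<\alpha\le1/200$ such that $\|\nabla_\xi u\|\le1/40$ everywhere.

The squared violation of our system, before normalization, will be

$$\tilde f=\psi(\zeta,\xi)+\tfrac12[\varrho+u/\varrho]_+^2,$$

where $\varrho>0$ and

$$\psi(\zeta,\xi)=\tfrac12\|\zeta\|^2+\tfrac12\|\xi\|^2+\tfrac12\sum_{i,\pm}\big[\pm\zeta_i-\xi_{j(i)}/\sqrt b\,\big]_+^2.$$

The function $\psi$ is 1-strongly convex, and direct differentiation gives

$$\nabla\psi(0,0)=0,\qquad\nabla\psi\big(\tfrac23\bar e_k,v_k\big)=(\bar e_k,0). \tag{17}$$

One may read $g_k=1$ as saying that stage $k$ is complete. At the first incomplete stage, the term $\beta_k$ pulls $\zeta$ along $e_k$. The inequalities then move $\xi$ to $v_k$, and the term with $\pi_k$ pushes $y_k$ into its cone.

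**Lemma 4.** *There is an absolute constant $\kappa_0\ge1$ with $\|\nabla^2u\|\le\kappa_0$, the Hessian being taken in $(y,\xi,z)$.*

**Proof.** The gradients of $\gamma_k$ and $a_k$ have norm at most 2, and their Hessians have norm at most $1/\gamma_k$. Where $g_k$ varies, $\gamma_k\ge a_k\ge\sigma$. Hence $\nabla g_k=O(\sigma^{-1})$ and $\nabla^2g_k=O(\sigma^{-2})$. As a function of $t_k=e_k^\top z$, the term $\beta_k$ and its first two derivatives are bounded by $\sigma^2$, $\sigma$ and 1.

So each summand of (16), without its $\pi_k$-term, has a Hessian of norm $O(1)$ in $(y_{k-1},y_k,y_{k+1},t_k)$. Each of these variables occurs in at most three summands, and the map $z\mapsto(t_k)_k$ has norm at most 3. The $\pi_k$-terms have bounded Hessians and disjoint supports. □

**Lemma 5.** *There are absolute constants $\kappa_1,\kappa_2\ge1$ with the following property. If $\sigma\ge\kappa_1$ and $\varrho^2\ge\kappa_2\sigma M$, then every point with $\|\nabla\tilde f\|\le\alpha/200$ has $g_M=1$.*

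**Proof.** Consider such a point. Let $\mu=[1+u/\varrho^2]_+$, and let $m_1$ be the number of $k\le M$ with $g_{k-1}\ne g_k$. Since $\sigma\ge1$,

$$\|\nabla\psi+\mu\nabla_{\zeta,\xi}u\|\le\frac\alpha{200},\qquad-\nabla_\zeta u=\sum_k(g_{k-1}-g_k)\cos\Big(\frac{e_k^\top\zeta}{\sigma^2}\Big)e_k. \tag{18}$$

Strong convexity of $\psi$ and orthogonality of the $e_k$ give

$$\|\zeta\|\le1+\mu(1+3\sqrt{m_1}),\qquad\sum_k\beta_k^2\le9\|\zeta\|^2. \tag{19}$$

It follows that

$$\Big|u-\alpha\sum_k\gamma_k\Big|=O(\sigma M)(1+\mu). \tag{20}$$

For large $\kappa_2$ this implies $\mu\ge0.99$.

*The blocks $y_k$.* Put $\hat y_k=y_k/\gamma_k$ and

$$\eta_k=\ell'(a_k)+100\alpha(\pi_k+g_{k+1})\ell_0'(a_k)+\frac{\chi'(a_k/\sigma-1)}\sigma\big(100\alpha\,\ell_0(a_{k-1})+\beta_{k+1}-\beta_k\big),$$

where $\ell_0(a_0)$ means 0. Since $\nabla_{y_k}\tilde f=\mu\nabla_{y_k}u$, we have

$$\|\nabla_{y_k}u\|=\|(\alpha+0.95\eta_k)\hat y_k-\eta_kv_k\|\le\alpha/100. \tag{21}$$

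Taking the inner product with $v_k$ gives

$$\big|\alpha v_k^\top\hat y_k-\eta_k(1-0.95\,v_k^\top\hat y_k)\big|\le\alpha/100.$$

Thus $\eta_k\le21\alpha$. If $a_k>0$, then $v_k^\top\hat y_k>0.95$, and the same inequality gives $\eta_k>0$. If $a_k\le0$, then $\eta_k\ge0$ by its definition. As $\eta_k=0$ for $a_k\ge2\sigma+1$, we also get $a_k<2\sigma+1$.

Because $\eta_k\ge0$, (21) places $\hat y_k$ within $0.01$ of a nonnegative multiple of $v_k$. Therefore $v_k^\top\hat y_k\ge\|\hat y_k\|-0.02$, and

$$a_k\ge\|y_k\|-0.97\gamma_k\ge0.03\gamma_k-1.$$

So $a_k\ge-1$ and $\gamma_k=O(\sigma)$. Now (20) gives $\mu\le1.01$ for large $\kappa_2$.

*The values $g_k$.* Suppose $g_k=0$. Then the last term of $\eta_k$ vanishes, and $\eta_k\le21\alpha<1$ excludes $a_k\in[1,2\sigma]$. Hence $a_k\in[-1,1)$ and $\ell_0'(a_k)=1$. We conclude that

$$g_k=0\quad\Longrightarrow\quad\pi_k+g_{k+1}\le0.21. \tag{22}$$

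Let $m_2$ be the number of $k$ with $0<g_k<1$. For such $k$ we have $\ell'(a_k)=1$, so $\eta_k\le21\alpha$ forces $\beta_k-\beta_{k+1}\ge\sigma/(2\max\chi')$. By (19), $m_2\sigma^2=O(1+m_1)$.

By (22), a zero in $g_0,\dots,g_M$ is never directly followed by a one. Each of the at most $m_2+1$ runs of zeros and ones thus contains at most one change. At most $2m_2$ changes involve a fractional value. Hence $m_1\le3m_2+1$. For large $\kappa_1$ it follows that $m_2=0$.

*The first incomplete stage.* Suppose $g_M=0$. Then there is exactly one change, say $g_{k-1}=1$ and $g_k=0$, and (19) gives $\|\zeta\|\le6$. For large $\kappa_1$ we have $|\mu\cos(e_k^\top\zeta/\sigma^2)-1|\le0.02$. By (15) and (18),

$$\|\nabla\psi(\zeta,\xi)-(\bar e_k,0)\|\le0.06+0.05+\frac{1.01}{40}+\frac\alpha{200}<\frac15.$$

Strong convexity and (17) give $\|\xi-v_k\|<1/5$. Hence $\pi_k=1$, which contradicts (22). □

### 5.2 Withholding information

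**Proof of Theorem 2.** We first show that $n-1$ evaluations are needed. Add the single inequality $1+u(x)\le0$, with $u(x)=a^\top x$ and $\|a\|=1$, and answer all queries by zero. After at most $n-2$ queries we can choose $a$ orthogonal to the queries and to the output $x$. For one of the two signs of $a$, the gradient $\Sigma^\top\Sigma x+a$ has norm at least one.

*Parameters.* After an orthogonal change of variables, $\|\Sigma x\|^2=\sum_i\sigma_i^2x_i^2$. Let $i_*$ attain the maximum that defines $d$. Then $i_*\ge d\ge n_0$. Put

$$\kappa=\sqrt{2\kappa_0},\qquad\varrho=\frac\alpha{400\kappa\varepsilon},\qquad\sigma=\max\{\kappa_1,\kappa\sigma_{i_*}\},\qquad M=\Big\lfloor\frac{\varrho^2}{\kappa_2\sigma}\Big\rfloor.$$

We have $d=O(i_*/\sigma)$. If $M=0$, then $d\varepsilon^{-2}=O(n)$ and the first bound suffices. So let $M\ge1$, and put $r=2\lceil17\ln n\rceil$. Then $|\mathcal V|>n^2$.

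Since $M\le\varepsilon^{-2}$, a large $\kappa_{\rm ker}$ ensures $(M+1)r\le n_0/2$. We use coordinates of the kernel for $y_1,\dots,y_M$ and $\xi$. For $z$ we use $rb\ge i_*/4$ further coordinates among the first $i_*$. Put $Q=\lfloor rb/20000\rfloor$. For large $\kappa_{\rm ker}$ we have $Q\ge M$.

*The system.* Let $\tilde C$ consist of the equations $\kappa\Sigma x=0$ and the inequalities

$$\pm\sqrt{\sigma^2-\kappa^2\sigma_i^2}\;z_i\le0,\qquad\pm\xi_j\le0,\qquad\pm\sigma z_i-\frac{\xi_{j(i)}}{\sqrt b}\le0,\qquad\varrho+\frac u\varrho\le0.$$

Here $\sigma_i$ is the singular value belonging to the coordinate $z_i$. Half the squared violation of $\tilde C$ equals $\tilde f$ plus a function of the unused coordinates. Since $u(0)=\alpha M\le\varrho^2$, the initial violation is at most $2\varrho$. By Lemma 4, the Jacobian is $(\kappa_0/\varrho)$-Lipschitz.

Hence $C(x)=\tilde C(2\varrho x/\kappa)/(2\varrho)$ belongs to the class of the theorem. Its cheap functions do not depend on the hidden data. A point with $\|\nabla f\|\le\varepsilon$ corresponds to one with $\|\nabla\tilde f\|\le2\varrho\kappa\varepsilon=\alpha/200$.

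*Choice of the hidden data.* Suppose the algorithm always uses fewer than $MQ$ evaluations. Count its output as a query, add dummy queries if necessary, and divide the queries into $M$ consecutive blocks of length $Q$.

In block $k$, we answer with (16), setting $g_j=\pi_j=\ell(a_j)=\beta_j=0$ for all $j\ge k$. These answers use only the pairs $(v_j,e_j)$ with $j<k$.

After block $k$, we choose an unused $v_k\in\mathcal V$ such that $a_k\le0$ and $\pi_k=0$ at all queries made so far. By the disjointness of the cones and of the balls, each query excludes at most two elements of $\mathcal V$. The choice is possible because $2MQ+M\le n^2$.

Next consider the vectors $e$ that satisfy $|e_i|\le3v_{k,j(i)}/\sqrt b$ and are orthogonal to $e_1,\dots,e_{k-1}$ and to the $z$-parts of the queries in block $k$. They form a nonempty polytope. Let $e_k$ be one of its vertices. At most $Q+M$ coordinates of $e_k$ lie strictly between their bounds. Rounding them to a nearest bound gives a vector $\bar e_k$ with

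$$\|e_k-\bar e_k\|^2\le\frac{18(Q+M)}{rb}\le\frac1{400}.$$

So (15) holds.

*Consistency.* At a query of block $k$, the completed function has $g_j=\pi_j=\ell(a_j)=0$ for all $j\ge k$. It also has $\beta_k=0$, and for $j>k$ the coefficient $g_{j-1}-g_j$ of $\beta_j$ vanishes. All answers were therefore correct.

The output has $g_M=0$. By Lemma 5 it has $\|\nabla f\|>\varepsilon$, a contradiction. Thus $MQ=\Omega(i_*\varepsilon^{-2}/\sigma)=\Omega(d\varepsilon^{-2})$ evaluations are needed. Together with the first bound, this proves the theorem. □

### 5.3 Comparison of the bounds

In the setting of Theorem 2, suppose that $\log(2+\|J(x_0)\|)=O(n)$. Then the upper bound of Theorem 1(c) exceeds the lower bound by a factor $O(\log^2(2n/d))$.

The square root in (2) cannot be removed. Let $n_0$ singular values vanish and let the others equal $\sigma\ge1$, with $n\ge n_0\sigma^2$. Then $d$ has order $n/\sigma$. The trace of $(I+\Sigma^\top\Sigma)^{-1}$, which the quadratic model might suggest as an effective dimension, is at most $2n/\sigma^2$. By Theorem 2, this trace cannot replace $d$ when inequalities are present.

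For an example of the gain over $O(nT)$, let $C_{\mathcal E}(x)=Ax+u(x)$ with $\|u'(x)\|\le\sqrt\Lambda$. Let $A$ consist of the five-point Dirichlet Laplacian on the unit square and $n_0$ further columns for design variables. The eigenvalues of this Laplacian are at least $4(j^2+k^2)$, with $j,k\ge1$. So the $i$-th smallest singular value of $A$ is at least $4(i-n_0)$, and (4) gives

$$d\le\max\{1,4n_0,\sqrt\Lambda\}.$$

This holds for any added inequalities that satisfy Assumption 1. The mesh affects this bound on $d$ only through $\Lambda$.

## 6 Conclusion

Under Lipschitz continuity of the Jacobian alone, we have obtained the criticality conclusion of Kaiser and Thekale for a new method, together with an explicit evaluation bound. Its leading term contains $d\log^2(2n/d)$ where the general derivative-free bounds contain $n$. For deterministic methods and equations with a sufficiently large kernel, this term is optimal up to the squared logarithm.

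There is no gain for systems without equations, where $d=n$. The lower bound uses inequalities, and it does not cover randomized methods or small kernels. The analysis assumes exact values and exact solutions of the cheap convex subproblems, and we have not tested the method numerically.
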